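\documentclass[3p,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\B}{\mathbf B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{\textbf{Bounded strictly sub-Gaussian processes and
Whittaker-Kotel'nikov-Shannon approximation with reliability one}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The article asks when a bandlimited strictly $\varphi$-sub-Gaussian process can be
approximated by truncated sampling sums with reliability one. For oversampled strictly
stationary processes this happens exactly when the process is bounded. It is proved that a
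spectral density on $[-\Lambda,\Lambda]$ whose integral over every set $E$ is
$O(1/\ln(2e\Lambda/|E|))$ belongs to a bounded ergodic strictly sub-Gaussian process, with a
determinative constant arbitrarily close to $1.$ If this condition fails, then some
rearrangement of the density admits no bounded strictly $\varphi$-sub-Gaussian process, for
any $\varphi.$ More generally, for the worst rearrangement of an arbitrary bandlimited density,
the least possible growth of moments is found up to constant factors. Densities that are
non-increasing in $|\lambda|$ always admit a bounded strictly sub-Gaussian process.
\end{abstract}

\begin{keyword}
Sampling theorem \sep Reliability \sep Strictly sub-Gaussian random process \sep
Bounded process \sep Spectral density \sep Riesz product.
\MSC 60G10 \sep 94A20 \sep 42A55
\end{keyword}
\end{frontmatter}

\section{Introduction}

Whittaker-Kotel'nikov-Shannon (WKS) expansions restore a bandlimited signal from its samples.
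In practice the expansion is truncated, and for a random signal the resulting error is random.
Belyaev \cite{bel} estimated it in mean square. Kozachenko and Olenko \cite{ko1} studied
whole trajectories. For stationary strictly $\varphi$-sub-Gaussian processes they found how
many terms suffice for accuracy $\varepsilon$ and reliability $1-\delta$ in $L_p([0,T])$ and
in the uniform metric. Non-bandlimited signals were treated in \cite{ko2}.

The number of terms given by these results grows without bound as $\delta\to0.$ On the other
hand, applications such as near-lossless compression call for a tolerance that is never
exceeded. This suggests the following question. \emph{For which spectra does the class
considered in {\rm\cite{ko1}} contain a process that can be approximated with $\delta=0$?}

For strictly stationary processes the question is equivalent to asking for a bounded process in
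this class with the prescribed spectrum. Gaussian processes are unbounded. So is the cardinal
series with independent random signs, the obvious candidate for the flat spectrum. A cosine with
random frequency and phase is bounded and can have any spectral density, but it is then not
strictly $\varphi$-sub-Gaussian, since its narrow-band components vanish with probability
close to one. Thus an argument is needed even for the flat spectrum.

We find the exact condition on the size of the spectral density $f.$ If
\begin{equation}\label{cond}
\int_E f(\lambda)\,d\lambda\le \frac{M}{\ln(2e\Lambda/|E|)}
\quad\mbox{for some $M$ and all measurable } E\subset[-\Lambda,\Lambda],\ |E|>0,
\end{equation}
then a bounded process exists. It can be chosen ergodic, with spectral density exactly $f$
and with a determinative constant as close as desired to the Gaussian value $1.$ Condition
(\ref{cond}) holds, in particular, when $f\ln(e+f)$ is integrable. If (\ref{cond}) fails, then
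the values of $f$ can be rearranged so that no bounded process exists in the class. These
statements are the case $p=\infty$ of matching upper and lower bounds for the moments of all
orders $p\ge2.$ The rearrangement cannot be omitted: a density that is non-increasing in
$|\lambda|$ always admits a bounded strictly sub-Gaussian process. We do not characterize the
individual densities that admit one.

To the best of our knowledge the question has not been considered before. Other restrictions on
the law of a stationary process are known to interact with its spectrum. Finitely valued
sequences with a spectral gap are periodic, see \cite{bsw}. By the Foia\c s-Str\u atil\u a
theorem \cite{fs}, ergodic processes with a continuous spectral measure on a Kronecker set are
Gaussian. Our lower bound is a quantitative obstruction of the latter kind for absolutely
continuous spectra. Its proof uses Riesz products, a classical tool in the theory of Sidon
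sets \cite{rud}. Bounded sub-Gaussian orthonormal systems were studied by Bourgain and Lewko
\cite{bou} and Pisier \cite{pis}, who also used martingales to construct examples.

The construction is closest to discrepancy theory. The partial colouring method of Spencer
\cite{spe}, in the form given by Lovett and Meka \cite{lm}, confines a Gaussian vector to a
cube at the cost of a small part of its total variance. Fisher information of cosine-type and
of Gaussian barrier densities was recently used in discrepancy problems in \cite{as,sv}.
Gaussian fields confined between two walls are classical in statistical mechanics \cite{bef}.
Our one-step estimate, Lemma~\ref{step}, belongs to this circle of ideas. The present problem
requires more: the loss of variance has to be small at every frequency, the density may be
unbounded, and the process should be ergodic. We obtain this by adding the level sets of the
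density one at a time, starting with the highest, each within the room left by the previous ones.

The article is organized as follows. Section~\ref{s2} relates reliability one to boundedness.
Section~\ref{s3} recalls strictly $\varphi$-sub-Gaussian processes. Section~\ref{s4} constructs
processes with a prescribed spectrum. Section~\ref{s5} proves the lower bound and derives the
criterion for reliability one. Open problems are listed in Section~\ref{s6}.

Below, $|E|$ is the Lebesgue measure of $E$ and $\|\cdot\|_p$ is the norm in $L_p(\Omega).$
The letter $C$ stands for constants that may change from line to line. They are absolute unless
stated otherwise.

\section{Stochastic sampling with reliability one}\label{s2}

This section shows that the truncation error of a strictly stationary process is bounded if and
only if the process is.

Let $\X(t),$ $t\in\mathbb R,$ be a real centered process, stationary in the wide sense, with
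\[
\X(t)=\int_{-\Lambda}^{\Lambda}e^{it\lambda}\,d\Phi(\lambda),\qquad
\B(\tau):=\E\X(t+\tau)\X(t)=\int_{-\Lambda}^{\Lambda}e^{i\tau\lambda}f(\lambda)\,d\lambda .
\]
A spectral density is always even, non-negative, integrable and zero outside
$[-\Lambda,\Lambda],$ and we assume $\B(0)>0.$ We use the version of $\X$ whose trajectories
are entire functions of exponential type at most $\Lambda,$ see \cite{bel}. The process is
called bounded if $\sup_t|\X(t)|\le A$ almost surely for a non-random $A.$ For
$\omega>\Lambda$ put
\[
\X_n(t):=\sum_{k=-n}^{n}\frac{\sin(\omega t-k\pi)}{\omega t-k\pi}\,
\X\left(\frac{k\pi}{\omega}\right).
\]

\begin{definition}
$\X_n$ approximates $\X$ with accuracy $\varepsilon$ and reliability one, uniformly on $[0,T]$
or in $L_1([0,T]),$ if the corresponding norm of $\X-\X_n$ is at most $\varepsilon$ almost
surely.
\end{definition}

\begin{theorem}\label{th1}
Let $\X$ be strictly stationary, $\omega>\Lambda,$ $T>0$ and $n\ge1.$
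\begin{enumerate}
\item[\rm1.] If $|\X(0)|\le A$ almost surely and $z^*:=\frac{\omega^2T^2}{\pi^2n^2}<1,$ then
almost surely
\[
\sup_{t\in[0,T]}|\X(t)-\X_n(t)|\le\frac{4A}{\pi^2n\,(1-z^*)(1-\Lambda/\omega)} .
\]
\item[\rm2.] There is a constant $K=K(T,n,\omega,\Lambda)$ such that
\[
\|\X(0)\|_p\le K\,\Big\|\int_0^T|\X(t)-\X_n(t)|\,dt\Big\|_p,\qquad 1\le p\le\infty .
\]
\end{enumerate}
\end{theorem}

\begin{rem}
Part 1 is the classical contour integral estimate for bounded signals, compare \cite{yt}. Its
proof is included for completeness.
\end{rem}

\begin{proof}
1. By stationarity and continuity $|\X|\le A$ on $\mathbb R.$ The Phragm\'en-Lindel\"of theorem
gives $|\X(x+iy)|\le Ae^{\Lambda|y|}.$ Let $R=(n+\frac12)\pi/\omega.$ By the residue theorem,
\[
\X(t)-\X_n(t)=\frac{\sin\omega t}{2\pi i}
\left(\int_{R-i\infty}^{R+i\infty}-\int_{-R-i\infty}^{-R+i\infty}\right)
\frac{\X(z)\,dz}{(z-t)\sin\omega z}.
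\]
On both lines $|\sin\omega z|=\cosh\omega y\ge e^{\omega|y|}/2.$ Hence the error is at most
$\frac{A}{2\pi}\cdot\frac{4}{\omega-\Lambda}\cdot\frac{2R}{R^2-T^2},$ which implies the claim.

2. The truncation error of the shifted process $\X(s+\cdot)$ equals
$\mathcal E_s(t)=\int e^{is\lambda}e_t(\lambda)\,d\Phi(\lambda),$ where
\[
e_t(\lambda):=e^{it\lambda}-\sum_{k=-n}^{n}e^{ik\pi\lambda/\omega}\,
\frac{\sin(\omega t-k\pi)}{\omega t-k\pi}.
\]
For each real $\lambda$ this is an entire function of $t$ whose modulus tends to $1$ as
$t\to+\infty.$ Therefore the smooth function $I(\lambda):=\int_0^T|e_t(\lambda)|^2dt$ is
positive. Take a smooth compactly supported $\chi$ equal to $1$ on $[-\Lambda,\Lambda].$ Then
$\chi(\lambda)\overline{e_t(\lambda)}/I(\lambda)=\int k_t(s)e^{is\lambda}ds,$ where
$|k_t(s)|\le K/(\pi(1+s^2))$ for some $K$ and all $t\in[0,T].$ It follows that
\[
\X(0)=\int_{\mathbb R}\int_0^Tk_t(s)\,\mathcal E_s(t)\,dt\,ds .
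\]
The law of $\int_0^T|\mathcal E_s(t)|\,dt$ does not depend on $s,$ so Minkowski's inequality
completes the proof.
\end{proof}

\section{Strictly $\varphi$-sub-Gaussian random processes}\label{s3}

This section recalls the class of processes used in \cite{ko1} and introduces the
characteristic of the spectrum that governs their moments. See \cite{bk} for the general theory.

Throughout, $\varphi$ is an Orlicz N-function satisfying Condition Q. That is, $\varphi$ is
even and convex, $\varphi(x)/x$ tends to $0$ at zero and to $\infty$ at infinity, and
$\lim_{x\to0}\varphi(x)/x^2\in(0,\infty].$

\begin{definition}
A process $\X$ is strictly $\varphi$-sub-Gaussian, or $SSub_\varphi(\Omega),$ with a
determinative constant $C_{\X},$ if
\begin{equation}\label{ssub}
\E e^{\zeta}\le\exp\left\{\varphi\left(C_{\X}\|\zeta\|_2\right)\right\}
\end{equation}
for every finite real linear combination $\zeta$ of its values. For $\varphi(x)=x^2/2$ the
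process is called strictly sub-Gaussian.
\end{definition}

Some authors reserve the last term for $C_{\X}=1.$ We follow \cite{ko1} and allow any constant.
By Fatou's lemma, (\ref{ssub}) extends to the closed real linear span
$H(\X)\subset L_2(\Omega)$ of the values of $\X.$ The next facts are of a standard type,
compare \cite{rud}.

\begin{lemma}\label{basic}
Let $\X$ be an $SSub_\varphi(\Omega)$ process.
\begin{enumerate}
\item[\rm1.] If the real and imaginary parts of $Z$ belong to $H(\X),$ then
$\E|Z|\ge c_{\X}\|Z\|_2,$ where $c_{\X}:=(24e^{\varphi(C_{\X})})^{-1/2}.$
\item[\rm2.] If $H(\X)$ is infinite-dimensional, then $\varphi(C_{\X}x)\ge x^2/2$ for all $x.$
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $\zeta\in H(\X)$ and $\|\zeta\|_2=1,$ then $\E\zeta^4\le24\,\E\cosh\zeta\le c_{\X}^{-2}.$
By H\"older's inequality $1\le(\E|\zeta|)^2\,\E\zeta^4,$ which settles the real case. In general
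use $(\E|Z|)^2\ge(\E|\Re Z|)^2+(\E|\Im Z|)^2.$

2. Let $\zeta=(\zeta_1,\dots,\zeta_d)$ be an orthonormal system in $H(\X),$ and let $\Theta$ be
independent of it and uniform on the unit sphere of $\mathbb R^d.$ Since $\cosh\sqrt y$ is
convex in $y\ge 0,$
\[
e^{\varphi(C_{\X}x)}\ge\E\cosh(x\ip{\Theta}{\zeta})=\E\cosh(x\Theta_1|\zeta|)
\ge\E\cosh(x\Theta_1\sqrt d).
\]
As $d\to\infty,$ the law of $\Theta_1\sqrt d$ tends to the standard normal one. So the lower
limit of the right-hand side is at least $e^{x^2/2}.$
\end{proof}

\begin{rem}\label{remphi}
If $\X$ has a spectral density, then $H(\X)$ is infinite-dimensional. Hence
$SSub_\varphi(\Omega)$ processes with a spectral density exist only when
\begin{equation}\label{adm}
\inf_{x\ne0}\varphi(x)/x^2>0 .
\end{equation}
This excludes $\varphi(x)=|x|^\alpha/\alpha$ with $\alpha<2.$ Under (\ref{adm}) every strictly
sub-Gaussian process is $SSub_\varphi(\Omega).$ It is therefore enough to construct processes
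for $\varphi(x)=x^2/2.$
\end{rem}

\begin{definition}
The moment profile of a spectral density $f$ is
\[
u_f(p):=\sup_{E}\left(\min\left\{p,\ \ln\frac{2e\Lambda}{|E|}\right\}
\int_Ef(\lambda)\,d\lambda\right)^{1/2},\qquad1\le p\le\infty,
\]
where $E$ runs over the subsets of $[-\Lambda,\Lambda]$ of positive measure. A spectral density
$g$ on the same interval is a rearrangement of $f$ if $|\{g>y\}|=|\{f>y\}|$ for all $y>0.$
\end{definition}

The profile is non-decreasing and left-continuous, and $\B(0)\le u_f^2(p)\le p\,\B(0).$ It is
the same for all rearrangements of $f.$ Condition (\ref{cond}) means that $u_f(\infty)<\infty.$
A linear change of time does not affect the profile, so in all remaining proofs $\Lambda=1.$

\section{Processes with a prescribed spectrum}\label{s4}

This section constructs strictly sub-Gaussian processes whose values are much smaller than
those of the Gaussian process with the same covariance.

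\begin{theorem}\label{th2}
Let $f$ be a spectral density on $[-\Lambda,\Lambda]$ and $0<\eta\le1/4.$ There is a strictly
stationary, ergodic, strictly sub-Gaussian process $\X$ with spectral density $f$ and
$C_{\X}\le1+\eta$ such that
\[
\Big\|\sup_{0\le t\le1/\Lambda}|\X(t)|\Big\|_p\le C\sqrt{\ln(1/\eta)}\;u_f(p)
\quad\mbox{for all } 2\le p\le\infty .
\]
In particular, $\X$ is bounded if {\rm(\ref{cond})} holds.
\end{theorem}

We first work with sequences. Let $h$ be a spectral density on $[-1,1]$ and let
$a=(a_t)_{t\in\mathbb Z}$ be real and finitely supported. Write
\[
Q_h(a):=\int\Big|\sum_ta_te^{it\lambda}\Big|^2h(\lambda)\,d\lambda,\qquad
|a|_1:=\sum_t|a_t|,\qquad a^{(j)}_t:=a_{t-j}.
\]
A random sequence $V=(V_t)_{t\in\mathbb Z}$ is called \emph{$h$-dominated} if
$\E e^{\ip aV}\le e^{Q_h(a)/2}$ for all such $a.$ It is then centered, and
$\E\ip aV^2\le Q_h(a).$ By Fatou's lemma it suffices to check domination for rational $a.$

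The proof of Theorem~\ref{th2} rests on three lemmata. Put
\[
\rho(x):=\begin{cases}1,&|x|\le1/2,\\ \sin^2\pi x,&1/2<|x|<1,\\ 0,&|x|\ge1.\end{cases}
\]
This function is even and log-concave, and its derivative is Lipschitz continuous.

\begin{lemma}\label{step}
Let $\Sigma$ be a positive definite $N\times N$ matrix with $\Sigma_{tt}\le\sigma^2,$ and let
$d_1,\dots,d_N>0.$ Let the random vector $\xi$ have density $P(x)$ proportional to
$e^{-\ip{\Sigma^{-1}x}{x}/2}\prod_t\rho(x_t/d_t).$ Then $\xi$ is symmetric, $|\xi_t|<d_t,$ and
for all $a\in\mathbb R^N$ and smooth functions $\Psi$
\begin{align}
\E e^{\ip a\xi}&\le e^{\ip{\Sigma a}{a}/2},\label{mgf}\\
\operatorname{Var}\Psi(\xi)&\le\|\Sigma\|\,\E|\nabla\Psi(\xi)|^2,\label{bl}\\
\E\ip a\xi^2&\ge\ip{\Sigma a}a-8\pi^2\sum_t(\Sigma a)_t^2\,d_t^{-2}e^{-d_t^2/(32\sigma^2)}.
\label{cr}
\end{align}
\end{lemma}

For $\Sigma=0$ we set $\xi=0,$ and the same conclusions hold.

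\begin{proof}
We use Pr\'ekopa's theorem \cite{pre} that marginals of log-concave functions are log-concave.
Let $\gamma$ be the centered Gaussian law with covariance $\Sigma.$ The function
$J(y):=\int\prod_t\rho((x_t+y_t)/d_t)\,\gamma(dx)$ is even and log-concave, so $J(y)\le J(0).$
Since $\E e^{\ip a\xi}=e^{\ip{\Sigma a}a/2}J(\Sigma a)/J(0),$ we get (\ref{mgf}).

The Brascamp-Lieb inequality \cite{bl} states that
$\operatorname{Var}\Psi\le\E\ip{\Sigma\nabla\Psi}{\nabla\Psi}$ for every law with a log-concave
density with respect to $\gamma.$ This gives (\ref{bl}).

Inequality (\ref{cr}) is a Cram\'er-Rao bound. Let $U=-\ln\rho$ on $(-1,1),$ $v=\Sigma a$ and
$\zeta=-\partial_v\ln P(\xi).$ The density $P$ has compact support and a Lipschitz gradient.
Integration by parts gives $\E\ip a\xi\zeta=\ip{\Sigma a}a$ and
\[
\E\zeta^2=-\E\,\partial_v^2\ln P(\xi)=\ip{\Sigma a}a+\sum_tv_t^2d_t^{-2}\,\E U''(\xi_t/d_t).
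\]
By Pr\'ekopa's theorem, $\xi_t$ has density $\rho(x/d_t)q(x),$ where $q$ is even and
log-concave, hence non-increasing on $[0,\infty).$ The product $\rho U''$ equals $2\pi^2$ for
$1/2<|x|<1$ and $0$ for $|x|<1/2.$ Therefore, by (\ref{mgf}),
\[
\E U''(\xi_t/d_t)\le2\pi^2d_t\,q(d_t/2)\le8\pi^2\,\PP\{d_t/4\le\xi_t\le d_t/2\}
\le8\pi^2e^{-d_t^2/(32\sigma^2)} .
\]
It remains to expand $\E(\ip a\xi-\zeta)^2\ge0.$
\end{proof}

\begin{lemma}\label{comp}
Let $S$ be a measure preserving transformation of a standard probability space, and let $V$ be
an $h$-dominated sequence with $V_t\circ S=V_{t+1}.$ Then $V$ is $h$-dominated under almost
every ergodic component of the measure.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the invariant $\sigma$-algebra and $r\in\mathbb N.$ By Jensen's inequality,
\[
\E\left(\E[e^{\ip aV}|\mathcal I]\right)^r
\le\E\Big(\frac1n\sum_{j=1}^ne^{\ip{a^{(j)}}V}\Big)^r
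\le\frac1{n^r}\sum_{j_1,\dots,j_r=1}^ne^{Q_h(a^{(j_1)}+\dots+a^{(j_r)})/2}.
\]
The last quadratic form is at most $r^2Q_h(a).$ By the Riemann-Lebesgue lemma it tends to
$rQ_h(a)$ when all distances between the indices tend to infinity. Letting $n\to\infty$ we get
$\|\E[e^{\ip aV}|\mathcal I]\|_r\le e^{Q_h(a)/2}.$ Now let $r\to\infty$ and apply the result to
all rational $a.$
\end{proof}

\begin{lemma}\label{block}
Let $h$ be a spectral density on $[-1,1]$ with $u_h(\infty)<\infty.$ Let $0<\eta\le1/4,$
$\beta=2+\ln(1/\eta)$ and $A=32\sqrt\beta.$ There is a strictly stationary ergodic
$h$-dominated sequence $V$ with $|V_t|\le A\,u_h(\infty)$ that has a spectral density $g$
satisfying $(1-\eta)h\le g\le h.$
\end{lemma}

\begin{proof}
We may assume that $u_h(\infty)=1.$ Then $\int h\le1.$

\emph{Step 1. A finite construction.} Put $b_k=\frac12e^{2^k-1}$ and
\[
h_1=h\mathbf 1_{\{h\le b_1\}},\qquad h_k=h\mathbf 1_{\{b_{k-1}<h\le b_k\}}\ \ (k\ge2),\qquad
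\bar h_k=\sum_{j\ge k}h_j .
\]
Since $|\{h>b_{k-1}\}|\le1/b_{k-1}$ and $\ln(2eb_{k-1})=2^{k-1},$ for all $k\ge1$ we have
\begin{equation}\label{levels}
\int\bar h_k\le2^{1-k},\qquad2\pi h_k\le L_k:=2e^{2^k}.
\end{equation}
Fix $N.$ Let $B_k(t)=\int e^{it\lambda}h_k(\lambda)\,d\lambda$ and
$\Sigma_k=(B_k(s-t))_{s,t=1}^N.$ This matrix is zero or positive definite, and
$\|\Sigma_k\|\le L_k.$

Set $Y^k_t=0$ if $k>N$ or $t\notin[1,N].$ For $k=N,\dots,1$ let $Y^k=Y^{k+1}+\xi^k.$ Here the
conditional law of $\xi^k,$ given $Y^{k+1},Y^{k+2},\dots,$ is the law in Lemma~\ref{step} with
\[
\Sigma=\Sigma_k,\qquad\sigma^2=2^{1-k},\qquad d_t=\tfrac12\big(A-|Y_t^{k+1}|\big).
\]
All $d_t$ are positive, because at each stage
\begin{equation}\label{half}
A-|Y_t^k|\ge\tfrac12\big(A-|Y_t^{k+1}|\big).
\end{equation}
Repeated use of (\ref{mgf}) shows that, for $a$ supported in $[1,N],$
\begin{equation}\label{dom}
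\E e^{\ip a{Y^k}}\le e^{Q_{\bar h_k}(a)/2}.
\end{equation}
At stage $k$ the quantity subtracted in (\ref{cr}) is
$\sum_t(\Sigma_ka)_t^2\,\kappa_k(Y^{k+1}_t),$ where
\[
\kappa_k(y):=32\pi^2(A-|y|)^{-2}\exp\{-2^{k-8}(A-|y|)^2\}.
\]
We regard $\kappa_k$ as a continuous map from $[-A,A]$ to $(0,\infty].$

\emph{Step 2. The mean loss.} Let $y_1,y_2,\dots$ be any random variables in $[-A,A]$ such that
$A-|y_k|\ge\frac12(A-|y_{k+1}|)$ and $\E e^{xy_k}\le e^{2^{-k}x^2}$ for all $k$ and real $x.$
We claim that
\begin{equation}\label{loss}
\E\kappa_k(y_{k+1})\le\eta/L_k .
\end{equation}
Indeed, $\PP\{|y_j|>A/2\}\le2\exp\{-2^{j+6}\beta\}.$ So almost surely there is a least $r\ge0$
with $|y_{k+1+r}|\le A/2.$ Note that $128\pi^2A^{-2}\le1.$ If $r=0,$ then
$\kappa_k(y_{k+1})\le e^{-2^k\beta}.$ If $r\ge1,$ then $|y_{k+r}|>A/2$ and
$A-|y_{k+1}|\ge2^{-r-1}A,$ whence $\kappa_k(y_{k+1})\le4^r.$ Thus
\[
\E\kappa_k(y_{k+1})\le e^{-2^k\beta}+2\sum_{r\ge1}4^re^{-2^{k+r+6}\beta}\le2e^{-2^k\beta}.
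\]
Since $2L_ke^{-2^k\beta}\le4e^{-2(\beta-1)}\le\eta,$ the claim follows. By
(\ref{levels})--(\ref{dom}) it applies to $y_k=Y_t^k$ for each $t\in\mathbb Z.$

\emph{Step 3. A stationary limit.} The array $Y=(Y_t^k)$ takes values in the compact space
$[-A,A]^{\mathbb N\times\mathbb Z}.$ Let $(SY)^k_t=Y^k_{t+1}.$ Denote by $\mu_N$ the average of
the laws of $S^jY,$ $1\le j\le N,$ and by $\mu$ a weak limit point of $\mu_N$ as $N\to\infty.$
The measure $\mu$ is $S$-invariant. Under $\mu$ inequality (\ref{half}) holds almost surely and
each $Y^k$ is $\bar h_k$-dominated.

Fix $k$ and $a,$ and let $w(t)=\big(\sum_sB_k(t-s)a_s\big)^2.$ By Parseval's identity and
(\ref{levels}),
\begin{equation}\label{pars}
\sum_{t\in\mathbb Z}w(t)\le L_kQ_{h_k}(a).
\end{equation}
Consider the following functions of the array, in which terms with $w(t)=0$ are omitted:
\[
G:=\ip a{Y^k}^2-\ip a{Y^{k+1}}^2+\sum_{t\in\mathbb Z}w(t)\kappa_k(Y_t^{k+1})-Q_{h_k}(a),
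\qquad G_n:=\frac1n\sum_{i=1}^{n}G\circ S^i .
\]
They are bounded below, and they are $\mu$-integrable by Step 2. We show that
\begin{equation}\label{pos}
\E_\mu[G|\mathcal I]\ge0\quad\mbox{almost surely.}
\end{equation}

Return to the finite construction with $N\ge k.$ Let $j$ be such that
$a^{(j+1)},\dots,a^{(j+n)}$ are supported in $[1,N].$ The number of other $j\in[1,N]$ is
bounded independently of $N.$ Condition on $Y^{k+1},Y^{k+2},\dots$ By the symmetry of $\xi^k$
and (\ref{cr}), the conditional mean of $G_n\circ S^j$ is non-negative. Its gradient with
respect to $\xi^k$ equals
\[
\frac2n\sum_{i=1}^n\ip{a^{(j+i)}}{Y^k}\,a^{(j+i)}.
\]
By Young's convolution inequality this vector has length at most $2A|a|_1^2n^{-1/2}.$ Hence
(\ref{bl}) bounds the mean of the negative part:
\[
\E(G_n\circ S^j)_-\le Kn^{-1/2},\qquad K:=2A|a|_1^2\sqrt{L_k}.
\]
Define $G_n^R\le G_n$ by restricting the sum in $G$ to $|t|\le R.$ The function $(G_n^R)_-$ is
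bounded and continuous. By (\ref{loss}),
$\E_{\mu_N}(G_n-G_n^R)\le\sum_{|t|>R}w(t).$ Therefore
\[
\E_\mu(G_n)_-\le\E_\mu(G_n^R)_-\le Kn^{-1/2}+\sum_{|t|>R}w(t).
\]
Let $R\to\infty$ and then $n\to\infty.$ The ergodic theorem gives (\ref{pos}).

\emph{Step 4. An ergodic component.} By Lemma~\ref{comp} and (\ref{pos}), $\mu$ has an ergodic
component $\nu$ under which (\ref{half}) holds, every $Y^k$ is $\bar h_k$-dominated, and
$\E_\nu G\ge0$ for all $k$ and all rational $a.$ Step 2 applies under $\nu$ as well. Together
with (\ref{pars}) it gives
\[
\E_\nu\ip a{Y^k}^2-\E_\nu\ip a{Y^{k+1}}^2\ge(1-\eta)Q_{h_k}(a).
\]
Take $V=Y^1$ and sum over $k.$ We obtain $(1-\eta)Q_h(a)\le\E_\nu\ip aV^2\le Q_h(a)$ for
rational, and hence for all, $a.$ By Herglotz's theorem the spectral measure of $V$ lies between
$(1-\eta)h\,d\lambda$ and $h\,d\lambda.$
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{th2}}]
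Assume $\B(0)=1$ and write $u=u_f.$

\emph{Splitting the density.} Choose symmetric sets $E_p\subset[-1,1],$ decreasing in
$p\in[1,\infty),$ such that $|E_p|=2e^{1-p}$ and the values of $f$ on $E_p$ are not less than
its values outside $E_p.$ Let $E_\infty=\varnothing.$ Then
\begin{equation}\label{split}
\int_{E_p}f\le\frac{u^2(p)}p\quad(p<\infty),\qquad\quad
u_{f\mathbf 1_{E_p^c}}(\infty)\le u(p).
\end{equation}
The first inequality follows from the definition of $u.$ For the second it suffices to bound
$\ln(2e/|E|)\int_Ef$ for $E\subset E_p^c.$ If $|E|\ge|E_p|,$ use the definition again. If
$|E|<|E_p|,$ then $\int_Ef\le\frac{|E|}{|E_p|}\int_{E_p}f,$ and the bound follows from the
first inequality because $x\ln(2e/x)$ increases on $(0,2].$

Let $p_{-1}=1$ and $p_j=\max\{p\in[1,\infty]:u(p)\le2^j\}$ for $j\ge0.$ Then $p_j\ge4^j.$ The
functions $f_j=f\mathbf 1_{E_{p_{j-1}}\setminus E_{p_j}}$ sum to $f$ almost everywhere, and
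$u_{f_j}(\infty)\le2^j$ by (\ref{split}).

\emph{Making the spectrum exact.} Put $h_{j,0}=f_j.$ Given $h_{j,i},$ let $V^{j,i}$ and
$g_{j,i}$ be the sequence and the density provided by Lemma~\ref{block} (both zero if
$h_{j,i}=0$). Put $h_{j,i+1}=h_{j,i}-g_{j,i}.$ Then $0\le h_{j,i}\le\eta^if_j,$ so
\begin{equation}\label{iter}
|V_t^{j,i}|\le2^{j-i}A,\qquad\sum_{i\ge0}g_{j,i}=f_j,\qquad
\sum_{i\ge0}h_{j,i}\le\frac{f_j}{1-\eta}.
\end{equation}
First take all these sequences independent. Almost every ergodic component of their joint law
has the following three properties.
\begin{itemize}
\item Each $V^{j,i}$ keeps its law, because this law is ergodic.
\item Each finite sum of distinct sequences is dominated by the sum of the corresponding
$h_{j,i}.$ This follows from Lemma~\ref{comp}.
\item Any two distinct sequences $V',V''$ are uncorrelated. Indeed, under the product law the
centered sequence $(V'_tV''_{t+s})_t$ has a covariance tending to zero, so
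$\E[V'_0V''_s|\mathcal I]=0.$
\end{itemize}
Fix such a component. Under it $V=\sum_{j,i}V^{j,i}$ converges in mean square. The sum is
strictly stationary and ergodic, has spectral density $f,$ and is $f/(1-\eta)$-dominated by
Fatou's lemma. Thus $V$ is strictly sub-Gaussian with constant $(1-\eta)^{-1/2}\le1+\eta.$

\emph{Moments.} Let $u(p)<\infty$ and let $j\ge0$ be the least integer with $u(p)\le2^j.$ Then
$2^j\le2u(p)$ and $p\le p_j.$ By (\ref{iter}), the sequences with first index at most $j$
contribute at most $2^{j+2}A\le8Au(p)$ to $|V_0|.$ The remaining part $W$ of $V_0$ vanishes if
$p_j=\infty.$ Otherwise (\ref{split}) and (\ref{iter}) give $\E e^{xW}\le e^{s^2x^2/2}$ with
$s^2=4u^2(p)/(3p).$ Hence $\|W\|_p\le Cs\sqrt p\le Cu(p).$ In both cases
$\|V_0\|_p\le CAu(p).$

\emph{Continuous time.} Fix a real even Schwartz function $\psi$ whose Fourier transform
$\int\psi(t)e^{-it\lambda}dt$ equals $1$ on $[-1,1]$ and $0$ outside $[-2,2].$ By Poisson's
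summation formula,
\begin{equation}\label{poisson}
\sum_{j\in\mathbb Z}e^{ij\lambda}\psi(t-j)=e^{it\lambda},\qquad|\lambda|\le1 .
\end{equation}
Let $\tau$ be uniform on $[0,1)$ and independent of $V,$ and put
\begin{equation}\label{interp}
\X(t):=\sum_{j\in\mathbb Z}V_j\,\psi(t+\tau-j).
\end{equation}
This process is a factor of the suspension flow over $V,$ so it is strictly stationary and
ergodic. Given $\tau,$ a linear combination $\sum_lc_l\X(t_l)$ belongs to the closed span of
$V.$ By (\ref{poisson}) its conditional variance is
$\int|\sum_lc_le^{it_l\lambda}|^2f(\lambda)\,d\lambda,$ which does not depend on $\tau.$ Hence
$\X$ has spectral density $f$ and $C_{\X}\le1+\eta.$ Finally,
\[
\Big\|\sup_{0\le t\le1}|\X(t)|\Big\|_p\le\|V_0\|_p\sum_j\sup_{0\le s\le2}|\psi(s-j)|
\le CAu(p),
\]
and $A\le C\sqrt{\ln(1/\eta)}.$
\end{proof}

For monotone densities no condition on the size is needed. The following theorem covers
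arbitrarily strong long memory. It does not assert ergodicity.

\begin{theorem}\label{th3}
Let the spectral density $f$ be non-increasing on $(0,\Lambda]$ and let $0<\eta\le1/4.$ There is
a strictly stationary, strictly sub-Gaussian process $\X$ with spectral density $f$ and
$C_{\X}\le1+\eta$ such that $\sup_t|\X(t)|\le C\sqrt{\B(0)/\eta}$ almost surely.
\end{theorem}

\begin{proof}
Assume $\B(0)=1.$ For every spectral density $h\le f$ we construct an $h$-dominated sequence $V$
with
\begin{equation}\label{goal}
|V_t|\le A=C\eta^{-1/2},\qquad\E\ip aV^2\ge(1-\eta)Q_h(a)\quad\mbox{for all }a .
\end{equation}
This is enough. These properties are preserved by shifts, mixtures and weak limits of laws, so
$V$ can be made strictly stationary. As in (\ref{iter}), apply the construction, suitably scaled,
to the successive remainders, the $i$-th of which is at most $\eta^if.$ The independent sum of
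the resulting sequences is bounded by $2A,$ has density $f$ and is $f/(1-\eta)$-dominated. Then
use (\ref{interp}).

For $k\ge0$ put
\[
m_k=2^{-k}f(2^{-k-1}),\qquad
h_k(\lambda)=2^{-k}h(2^{-k}\lambda)\mathbf 1_{\{1/2<|\lambda|\le1\}}.
\]
By monotonicity $h_k\le m_k$ and $\sum_km_k\le4\int_0^1f=2.$ Fix $N,$ and let $\Sigma_k$ be
the matrix of $Q_{h_k}$ on sequences supported in $[-N,N].$ Then $\|\Sigma_k\|\le2\pi m_k.$
Define random functions on $\mathbb R$ by $Y^k=0$ for $k>N$ and
\[
Y^k=Y^{k+1}+Z^k,\qquad Z^k(t)=\sum_{|j|\le N}\xi^k_j\,\psi(2^{-k}t-j),\qquad k=N,\dots,0.
\]
Write $D_k=A-|Y^k|.$ Given the previous stages, $\xi^k$ has the law in Lemma~\ref{step} with
$\Sigma=\Sigma_k$ and $d_j=c\sqrt{m_k}\,D_{k+1}(2^kj).$ We claim that, for a small absolute
constant $c>0,$
\begin{equation}\label{harn}
|Z^k|+2^k|(Z^k)'|\le\tfrac18\sqrt{m_k}\,D_{k+1},\qquad|(Y^k)'|\le2^{-k}D_k
\quad\mbox{on }\mathbb R .
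\end{equation}
Suppose that this holds for all indices $l>k.$ For these indices $3/4\le D_l/D_{l+1}\le5/4,$
and $\ln D_l$ is Lipschitz with constant $2^{-l}.$ Given $s$ and $t,$ take the least $r\ge0$
with $|s-t|\le2^{k+1+r}.$ Comparison with $D_{k+1+r}$ yields
\[
D_{k+1}(s)/D_{k+1}(t)\le e\,(5/3)^r\le e\,(1+2^{-k}|s-t|).
\]
Hence $|\xi_j^k|\le ce\sqrt{m_k}\,(1+|2^{-k}t-j|)D_{k+1}(t)$ for all $t.$ Since $\psi$ is a
Schwartz function, the first inequality in (\ref{harn}) follows if $c$ is small. Then
$|(Y^k)'|\le(\frac12+\frac14)2^{-k}D_{k+1}\le2^{-k}D_k,$ which completes the induction. In
particular, $|Y^k|<A.$

Let $W(y)=(A-y)^{-2}+(A+y)^{-2}.$ For $|x|\le1/4$ we have
$\frac12\big((1+x)^{-2}+(1-x)^{-2}\big)\le1+4x^2.$ The conditional symmetry of $Z^k(t)$ and
(\ref{harn}) therefore give $\E W(Y^k(t))\le(1+m_k/16)\,\E W(Y^{k+1}(t)).$ It follows that
$\E D_k^{-2}(t)\le2e^{1/8}A^{-2}\le3A^{-2}.$ Now (\ref{cr}) and the bound
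$|\Sigma_kb|^2\le2\pi m_kQ_{h_k}(b)$ show that, for $b$ supported in $[-N,N],$
\[
\E\ip b{\xi^k}^2\ge\Big(1-\frac{48\pi^3}{c^2A^2}\Big)Q_{h_k}(b)=(1-\eta)Q_{h_k}(b),
\]
if we choose $A^2=48\pi^3/(c^2\eta).$

For finitely supported $a$ put $b_j^k=\mathbf 1_{\{|j|\le N\}}\sum_ta_t\psi(2^{-k}t-j)$ and
$q_N=\sum_{k\le N}Q_{h_k}(b^k).$ The variable
$\zeta=\sum_ta_tY^0(t)=\sum_k\ip{b^k}{\xi^k}$ is a sum of martingale differences. So
$\E\zeta^2\ge(1-\eta)q_N,$ and $\E e^\zeta\le e^{q_N/2}$ by (\ref{mgf}). We have
$Q_{h_k}(b^k)\le C|a|_1^2m_k$ and, by (\ref{poisson}),
\[
\lim_{N\to\infty}Q_{h_k}(b^k)=\int_{2^{-k-1}<|\lambda|\le2^{-k}}
\Big|\sum_ta_te^{it\lambda}\Big|^2h(\lambda)\,d\lambda .
\]
Hence $q_N\to Q_h(a).$ Any weak limit point of $(Y^0(t))_{t\in\mathbb Z}$ is thus
$h$-dominated and satisfies (\ref{goal}).
\end{proof}

\section{Lower bounds and uniform approximation}\label{s5}

This section shows that Theorem~\ref{th2} is sharp in every rearrangement class, and then
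returns to the sampling problem. A single rearrangement serves all $p$ and all $\varphi,$ and
only wide sense stationarity is required.

\begin{theorem}\label{th4}
Every spectral density $f$ on $[-\Lambda,\Lambda]$ has a rearrangement $g$ with the following
property. For every $\varphi$ and every stationary $SSub_\varphi(\Omega)$ process $\X$ with
spectral density $g,$
\[
\sup_{t\in\mathbb R}\|\X(t)\|_p\ge\frac{e^{-\varphi(C_{\X})/2}}{204}\;u_f(p)
\quad\mbox{for all }2\le p\le\infty .
\]
\end{theorem}

\begin{proof}
We move the large values of $f$ close to a Cantor set with few additive relations.

\emph{Step 1. The intervals.} Level $k\ge0$ consists of $m=2^k$ disjoint intervals of length
$\ell_k.$ Level $0$ is $(0,1).$ For $k\ge1$ put $\Delta_k=16^{-m}\ell_{k-1}$ and
$\ell_k=16^{-m}\Delta_k.$ Choose points $\lambda_1,\dots,\lambda_m,$ two in the middle half of
each interval of level $k-1,$ so that
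\begin{equation}\label{diss}
\Big|\sum_{j=1}^m\epsilon_j\lambda_j\Big|\ge2\Delta_k
\quad\mbox{for all non-zero }\epsilon\in\{0,\pm1,\pm2\}^m .
\end{equation}
Such points exist. If they are chosen independently and uniformly, then each inequality fails
with probability at most $8\Delta_k/\ell_{k-1},$ and $8\cdot5^m16^{-m}<1$ for $m\ge2.$

Let $J_j\supset I_j$ be the intervals of lengths $\Delta_k$ and $\ell_k$ centered at
$\lambda_j.$ The $J_j$ are disjoint by (\ref{diss}) and lie inside the intervals of level $k-1.$
The $I_j$ form level $k.$ Their total length is $x_k=2^k\ell_k=2^{k-16(2^k-1)},$ so
\begin{equation}\label{xk}
\ln(e/x_k)\le12\cdot2^k .
\end{equation}

\emph{Step 2. The rearrangement.} Let $U_0=(0,1).$ Let $U_{2k-1}$ and $U_{2k}$ be the unions of
the $J_j$ and of the $I_j$ constructed at level $k.$ These sets decrease to a null set. For each
component $I$ of $U_i,$ let $\theta$ map $I\setminus U_{i+1}$ onto $(|U_{i+1}|,|U_i|),$ up to
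finitely many points, increasingly and with constant slope. The components of $U_i$ have equal
lengths and contain equally many components of $U_{i+1}.$ Hence, on each component of $U_i,$ the
function $\theta$ is uniformly distributed over $(0,|U_i|).$

Let $f^*$ be the non-increasing rearrangement of the restriction of $f$ to $(0,1).$ Then
$g(\lambda):=f^*(\theta(|\lambda|))$ is a rearrangement of $f.$ Put $F_k=2\int_0^{x_k}f^*.$ At
level $k\ge1,$
\begin{equation}\label{gprop}
\int_{I_j}g=\frac{F_k}{2m},\qquad\quad
g\le f^*(m\Delta_k)\le\frac{\B(0)}{2m\Delta_k}\quad\mbox{a.e. outside }\bigcup_j(\pm J_j).
\end{equation}

\emph{Step 3. A Riesz product.} Let $M_p=\sup_t\|\X(t)\|_p\ge\sqrt{\B(0)},$ and fix $k\ge1$
with $m=2^k\le p.$ Let $w$ be the Fej\'er probability density with Fourier transform
$\widehat w(\lambda)=(1-|\lambda|/\ell_k)_+.$ Put
\[
Z(\mu):=\int_{\mathbb R}\X(t)e^{-i\mu t}w(t)\,dt,\qquad\mbox{so that}\qquad
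\E|Z(\mu)|^2=\int\widehat w^{\,2}(\lambda-\mu)\,g(\lambda)\,d\lambda .
\]
By (\ref{gprop}), $\E|Z(\lambda_j)|^2\ge F_k/(8m).$ Lemma~\ref{basic} gives
\begin{equation}\label{main}
\sum_{j=1}^m\E|Z(\lambda_j)|\ge c_{\X}\sqrt{mF_k/8}.
\end{equation}
For $\epsilon\in\{0,\pm1\}^m$ write $\mu_\epsilon=\sum_j\epsilon_j\lambda_j$ and
$|\epsilon|=\sum_j|\epsilon_j|.$ If $|\epsilon|\ne1,$ then (\ref{diss}) shows that
$[\mu_\epsilon-\ell_k,\mu_\epsilon+\ell_k]$ meets none of the intervals $\pm J_j.$ So, by
(\ref{gprop}),
\begin{equation}\label{rest}
\E|Z(\mu_\epsilon)|^2\le16^{-m}\,\B(0),\qquad|\epsilon|\ne1 .
\end{equation}
Let $\alpha_j=\arg Z(\lambda_j)$ and $R(t)=\prod_{j=1}^m(1+\cos(\lambda_jt+\alpha_j)).$ Then
$0\le R\le2^m,$ and $\int Rw\,dt=1$ by (\ref{diss}). Expanding the product and then applying
Jensen's inequality to the probability density $Rw,$ we obtain
\[
\sum_{j=1}^m|Z(\lambda_j)|-\sum_{|\epsilon|\ne1}2^{-|\epsilon|}|Z(\mu_\epsilon)|
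\le\int\X Rw\,dt\le2\Big(\int|\X|^mw\,dt\Big)^{1/m}.
\]
The mean of the right-hand side is at most $2M_p,$ and $\sum_\epsilon2^{-|\epsilon|}=2^m.$ Thus
(\ref{main}) and (\ref{rest}) give $c_{\X}\sqrt{mF_k/8}\le3M_p.$ In other words,
\begin{equation}\label{dy}
2^kF_k\le72\,c_{\X}^{-2}M_p^2\quad\mbox{whenever }2^k\le p .
\end{equation}
This also holds for $k=0,$ since $F_0=\B(0).$

\emph{Step 4. Arbitrary sets.} Let $|E|=2x>0,$ and take the largest $k$ with $x\le x_k$ and
$2^k\le p.$ Then $\int_Ef\le F_k.$ Either $x>x_{k+1}$ or $p<2^{k+1},$ so (\ref{xk}) gives
$\min\{p,\ln(e/x)\}\le24\cdot2^k.$ By (\ref{dy}),
\[
u_f^2(p)\le24\cdot72\cdot24\,e^{\varphi(C_{\X})}M_p^2\le204^2e^{\varphi(C_{\X})}M_p^2 .\qedhere
\]
\end{proof}

Theorems~\ref{th2} and~\ref{th4} combine into a two-sided estimate.

\begin{cor}
Let $D>1.$ Denote by $\mathcal S_D(g)$ the class of strictly stationary, ergodic, strictly
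sub-Gaussian processes with spectral density $g$ and $C_{\X}\le D.$ For every spectral density
$f$ on $[-\Lambda,\Lambda],$
\[
\sup_g\ \inf_{\X\in\mathcal S_D(g)}\|\X(0)\|_p\asymp u_f(p),\qquad2\le p\le\infty,
\]
where $g$ runs over the rearrangements of $f$ and the implied constants depend only on $D.$
\end{cor}

We can now answer the question posed in the introduction.

\begin{theorem}\label{th5}
Let $f$ be a spectral density on $[-\Lambda,\Lambda],$ $\omega>\Lambda,$ $T>0,$ and let
$\varphi$ satisfy {\rm(\ref{adm})}. The following statements are equivalent.
\begin{enumerate}
\item[\rm1.] Condition {\rm(\ref{cond})} holds.
\item[\rm2.] Every rearrangement of $f$ is the spectral density of a strictly stationary ergodic
$SSub_\varphi(\Omega)$ process $\X$ such that, for each $\varepsilon>0$ and all sufficiently
large $n,$ $\X_n$ approximates $\X$ uniformly on $[0,T]$ with accuracy $\varepsilon$ and
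reliability one.
\item[\rm3.] Every rearrangement of $f$ is the spectral density of a strictly stationary
$SSub_\varphi(\Omega)$ process $\X$ such that some $\X_n$ approximates $\X$ in $L_1([0,T])$ with
some finite accuracy and reliability one.
\end{enumerate}
Under {\rm(\ref{cond})}, for the process in Theorem~{\rm\ref{th2}}, uniform accuracy
$\varepsilon$ and reliability one are attained as soon as
\[
n\ge\max\left\{\frac{\sqrt2\,\omega T}{\pi},\
\frac{C\sqrt{\ln(1/\eta)}\;u_f(\infty)}{\varepsilon\,(1-\Lambda/\omega)}\right\}.
\]
\end{theorem}

\begin{proof}
The implication $1\Rightarrow2$ and the bound on $n$ follow from Theorem~\ref{th2},
Remark~\ref{remphi} and part 1 of Theorem~\ref{th1} with $z^*\le1/2.$ Clearly $2\Rightarrow3.$
If 3 holds, apply it to the rearrangement in Theorem~\ref{th4}. Part 2 of Theorem~\ref{th1} gives
$\|\X(0)\|_\infty<\infty,$ and therefore $u_f(\infty)<\infty.$
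\end{proof}

By Remark~\ref{remphi}, a process with a spectral density is never $SSub_\varphi(\Omega)$ for
$\varphi(x)=|x|^\alpha/\alpha,$ $1<\alpha<2.$ Its individual values may nevertheless have the
corresponding tails, of order $\exp\{-c|x|^\gamma\}$ with $1/\alpha+1/\gamma=1.$

\begin{cor}
Let $2<\gamma<\infty,$ and let $f$ be a spectral density on $[-\Lambda,\Lambda].$ Every
rearrangement of $f$ belongs to a strictly stationary, strictly sub-Gaussian process with
$\E\exp\{c|\X(0)|^\gamma\}<\infty$ for some $c>0$ if and only if
\[
\sup_E\Big(\ln\frac{2e\Lambda}{|E|}\Big)^{1-2/\gamma}\int_Ef(\lambda)\,d\lambda<\infty .
\]
\end{cor}

\begin{proof}
The integrability condition is equivalent to $\|\X(0)\|_p=O(p^{1/\gamma}).$ The displayed
condition is equivalent to $u_f(p)=O(p^{1/\gamma}),$ because
$\sup_{p\ge1}p^{-2/\gamma}\min\{p,L\}=L^{1-2/\gamma}$ for $L\ge1.$ Apply Theorems~\ref{th2}
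and~\ref{th4}.
\end{proof}

\begin{example}
For the flat spectrum, $\B(\tau)=\sin(\Lambda\tau)/(\Lambda\tau)$ and $u_f(\infty)=1.$ Hence
there is an ergodic bandlimited white noise of unit variance with $C_{\X}\le1+\eta$ whose
trajectories never exceed $C\sqrt{\ln(1/\eta)}$ in modulus. More generally, (\ref{cond}) holds
whenever $f\ln(e+f)$ is integrable. Indeed, if $F=\int_Ef,$ then Jensen's inequality gives
$F\ln(1/|E|)\le\int f\ln(e+f)+F\ln(1/F),$ and the last term is at most $1/e.$
\end{example}

\begin{example}
Let $\Lambda=1$ and $f(\lambda)=|\lambda|^{-1}\ln^{-s}(e^s/|\lambda|),$ $s>1.$ This function
decreases on $(0,1],$ and $\int_0^xf\asymp\ln^{1-s}(e/x).$ By Theorem~\ref{th3}, $f$ itself
admits a bounded strictly sub-Gaussian process for every $s>1.$ All its rearrangements do so
exactly when $s\ge2.$ The endpoint $s=2$ is included, although $f\ln(e+f)$ is then not
integrable. For $1<s<2$ the least possible moments for the worst rearrangement grow like
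$u_f(p)\asymp p^{1-s/2}.$
\end{example}

\section{Conclusions}\label{s6}

The class of processes studied in \cite{ko1} contains bounded ergodic members with any spectral
density satisfying (\ref{cond}). For them a finite WKS sum meets a given tolerance almost
surely, while all linear functionals obey nearly the Gaussian exponential bound. Among
conditions that depend only on the distribution of the values of the density, (\ref{cond})
cannot be weakened.

The following problems remain open:
\begin{itemize}
\item to characterize the individual spectral measures that admit a bounded strictly
sub-Gaussian process; by Theorems~\ref{th3} and~\ref{th4} the answer must involve the location
of the spectrum;
\item to decide whether $C_{\X}=1$ is attainable in Theorem~\ref{th2}, at least for the flat
spectrum;
\item to make the process in Theorem~\ref{th2} mixing, and the one in Theorem~\ref{th3} ergodic.
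\end{itemize}

\end{document}
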